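# Learning many-body Hamiltonians at the Heisenberg limit with noisy controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Heisenberg-limited algorithms for learning many-body Hamiltonians rely on long sequences of control operations, which are assumed to be essentially perfect. We show that interactions allow one to tolerate any constant error rate $p<1$ per operation, without error correction. In our model, operations are instantaneous and depolarize the qubits they address, while qubits that are left alone evolve coherently. Consider a bounded-degree local Hamiltonian with known terms whose interactions are bounded away from having a local continuous symmetry. Using only noisy single-qubit resets and measurements, we estimate any of its coefficients to error $\epsilon$ in total evolution time $\mathcal O(\epsilon^{-1})$, independent of the system size. The symmetry condition cannot be dropped: near a translation-invariant Hamiltonian with unknown single-qubit fields, the Heisenberg limit is attainable if and only if the interactions are not of Ising type. The algorithm extends to general calibrated single-qubit noise. Under a controllability condition, it suffices to know the noise to a small constant accuracy, and the Hamiltonian is then learned up to single-qubit changes of basis.

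## 1 Introduction

Sensing a field, calibrating a processor and characterizing a material all require finding the coefficients of a Hamiltonian $H=\sum_a\lambda_aE_a$ from its dynamics. The cost is measured by the total evolution time $T$ under $H$. Repeating short experiments gives error $\epsilon$ at $T\sim\epsilon^{-2}$, the standard quantum limit. The best possible scaling is $T\sim\epsilon^{-1}$, the Heisenberg limit.

Huang, Tong, Fang and Su [1] reached the Heisenberg limit for interacting $N$-qubit local Hamiltonians, at a cost independent of $N$. Their algorithm uses rapid Pauli pulses to *reshape* $H$ into small independent patches. Later work removed the need to know the terms [2, 3], lengthened the interval between pulses [2], and replaced the pulses by continuous or static fields [4, 5, 6].

Several of these algorithms tolerate errors in state preparation and measurement, but their guarantees treat the control applied *during* the evolution as exact. This matters because a great deal of control is needed. With $L$ control operations per experiment, learning requires $T=\Omega(L^{-1}\epsilon^{-2})$ in general [3, 4], so the Heisenberg limit requires $L=\Omega(\epsilon^{-1})$. If each operation fails with probability $p$, a qubit loses its coherence after about $1/p$ of them. Standard fault tolerance does not apply, because $H$ acts on unencoded qubits. Recent work has identified such noise as an obstacle to Heisenberg-limited learning [7, 8]. For an isolated qubit the obstacle is real: learning the direction of its field takes time $\Omega(\epsilon^{-2})$ for every constant $p>0$ (Theorem 3).

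In this paper, we show that interactions remove the obstacle. If the interactions are bounded away from having a local continuous symmetry, then for every constant $p<1$ a total evolution time of
$$T=\mathcal O(\epsilon^{-1}\log\delta^{-1})$$
suffices to estimate any coefficient to error $\epsilon$ with probability $1-\delta$. The condition holds for Heisenberg, XY and XXZ models in arbitrary fields, and for generic interactions. To our knowledge, this is the first many-body learning algorithm that keeps the Heisenberg limit at a constant error rate per operation. We also prove lower bounds, which give an exact criterion near translation-invariant Hamiltonians.

The algorithm never touches the qubits that carry the signal while they evolve. It steers them through the unknown interactions, by rapidly resetting their neighbors. Control through a repeatedly reset system is due to Layden, Martín-Martínez and Kempf [9]. Dissipation and Zeno kicks have been used to isolate patches for learning [10, 11], and learning through a local probe is studied in [12, 13]. The new difficulty is that the only clean controls are part of the unknown Hamiltonian. Each patch is therefore learned in an unknown basis, and our main task is to determine these bases.

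The result has three limitations. First, idle qubits must remain coherent, and operations must not disturb qubits they do not address. This differs from the model of [7], where noise acts on every qubit at every step. Some such assumption is necessary, since depolarization at a constant rate per unit time rules out the Heisenberg limit for a field even with perfect control [14]. Second, we use mid-circuit resets, which [1] does not. Third, the resets are spaced by $\Theta(\epsilon)$, like the pulses in the randomized algorithm of [1]. We prove that this rate is necessary in general.

## 2 Main results

We consider *low-intersection Hamiltonians* $H=\sum_{a=1}^M\lambda_aE_a$ with $|\lambda_a|\le1$, as in [1]. The set $S=\{E_a\}$ of non-identity Pauli operators is known. Each term acts on at most $k=\mathcal O(1)$ qubits, and each qubit lies in at most $\mathfrak d=\mathcal O(1)$ terms. Two qubits are *neighbors* if some $E_a$ acts on both, and $\mathcal B_r(i)$ is the set of qubits within distance $r$ of qubit $i$.

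In the *depolarizing model*, every gate, reset and measurement is preceded and followed by
$$\mathcal N_p(\rho)=(1-p)\rho+pI/2$$
on each qubit it addresses. Operations take no time, and there is no other noise. Our algorithms also work with the more general *noisy controls* of Definition 5, which allow non-unital, coherent and operation-dependent single-qubit errors. The controls are *calibrated* if the states that the resets converge to are known to within a small multiple of $\epsilon$. The depolarizing model with known $p<1$ is calibrated, and an unknown $p$ can be measured using no evolution time.

Let $H_{\rm int}$ be the sum of the terms acting on two or more qubits, and let $\sigma_j=(X_j,Y_j,Z_j)$. We define
$$\kappa_i=\min\Big\{1,\ \min_A\big\|[H_{\rm int},A]\big\|\Big\},\qquad A=\sum_{j\in\mathcal B_2(i)}v_j\cdot\sigma_j,\quad v_j\in\mathbb R^3,\quad\max_j|v_j|=1. \tag{1}$$
Thus $\kappa_i=0$ exactly when the interactions are invariant under a continuous family of single-qubit rotations supported near $i$. This is what we mean by a local continuous symmetry. Global symmetries do not make $\kappa_i$ vanish, and the single-qubit fields do not enter.

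**Theorem 1.** *Given calibrated noisy controls and $\epsilon,\delta\in(0,1/2)$, there is an algorithm with total evolution time $\mathcal O(\epsilon^{-1}\log\delta^{-1})$ and the following guarantee. For every low-intersection Hamiltonian, every term $E_a$, and every qubit $i$ in its support,*
$$\Pr\big[\,|\hat\lambda_a-\lambda_a|\le\epsilon/\kappa_i^3\,\big]\ge1-\delta .$$
*If no other element of $S$ arises from $E_a$ by replacing its factor on qubit $i$ with $X$, $Y$ or $Z$, then the error bound is $\epsilon$, whatever the value of $\kappa_i$.*

The algorithm does not need to know $\kappa_i$. It uses $\mathcal O(\log^2(\epsilon^{-1})\log\delta^{-1})$ adaptively chosen experiments, $\mathcal O(\epsilon^{-2}\log\delta^{-1})$ resets per qubit, and classical time $N\,\mathrm{poly}(\epsilon^{-1})\log\delta^{-1}$. Lemma 11 bounds $\kappa_i$ for common models. The last sentence of the theorem covers, for all values of their coefficients, the transverse-field Ising model with a known field axis and the inhomogeneous Heisenberg chain studied in [1].

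Without calibration, $H$ can be learned at best up to single-qubit changes of basis, because rotating $H$ and the controls together changes no outcome. We attain this under a controllability condition. A *patch* is a nonempty subset of the support of a term. A *partial neighbor* of a patch $D$ is a qubit $x\notin D$ that neighbors some but not all qubits of $D$. Let $H^{\{x\}}$ be the sum of the terms acting on $x$. For $\mu\in(0,1]$, call $H$ *$\mu$-controllable* if, for every patch $D$ with $|D|\ge2$ and every traceless operator $A$ on $D$, some partial neighbor $x$ satisfies
$$\big\|[H^{\{x\}},A]\big\|\ge\mu\|A\|. \tag{2}$$
Lemma 12 gives examples, including Heisenberg and XY models on the usual periodic lattices.

**Theorem 2.** *Given noisy controls known only to a sufficiently small constant accuracy, there is an algorithm with total evolution time $\mathcal O(\epsilon^{-1}\log\delta^{-1})$ and the following guarantee. For every $\mu$-controllable low-intersection Hamiltonian $H$, there is a product $V$ of single-qubit unitaries, depending on the run, such that each Pauli coefficient of $VHV^\dagger$ is estimated to error $\epsilon/\mu^{k-1}$ with probability at least $1-\delta$.*

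Our lower bounds allow entangling operations, a noiseless quantum memory, and adaptively chosen experiments. As in [1], the schedule of each experiment is fixed when it begins.

**Theorem 3.** *Consider the depolarizing model with constant $p>0$. Let $H$ be a low-intersection Hamiltonian, let $W$ rotate qubit $i$ by a sufficiently small angle $\theta$ about a unit vector $v$, and let $\delta\le1/5$.*

*(a) Distinguishing $H$ from $WHW^\dagger$ with error probability $\delta$ requires $\Omega(\theta^{-2}\log\delta^{-1})$ operations on qubit $i$.*

*(b) Let $H'$ be obtained by conjugating only the single-qubit terms of $H$ by $W$, and let $\nu=\|[H_{\rm int},v\cdot\sigma_i]\|$. Distinguishing $H$ from $H'$ with error probability $\delta$ requires*
$$T=\Omega\big(\min\{\theta^{-3/2},(\nu\theta)^{-1}\}\big).$$
*If no interaction acts on qubit $i$, it requires $T=\Omega(\theta^{-2})$.*

By part (a), the number of resets in Theorem 1 is optimal for any family that contains a Hamiltonian together with its small nontrivial rotations at one qubit. Part (b) leads to an exact criterion. Call translation-invariant interactions *Ising* if, after the same rotation of every qubit, they are a polynomial in the operators $Z_j$.

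**Corollary 4.** *Consider the depolarizing model with constant $p\in(0,1)$ and $\delta\le1/5$, on a sufficiently large periodic cubic lattice of any fixed dimension. Let $S$ be translation invariant, have finite range, and contain all single-qubit Pauli operators. Let $H_0$ be translation invariant, with terms in $S$ and coefficients in $(-1,1)$. Consider all Hamiltonians with terms in $S$, translation invariant or not, whose coefficients lie within a sufficiently small constant of those of $H_0$.*

*If the interactions of $H_0$ are not Ising, this family can be learned with $T=\mathcal O(\epsilon^{-1}\log\delta^{-1})$. If they are Ising, learning it requires $T=\Omega(\epsilon^{-3/2})$.*

## 3 Proof ideas

### 3.1 Reshaping with noisy resets

Suppose qubit 1 has field $h\cdot\sigma_1$ and is coupled to qubit 2 by $\sigma_1\cdot J\sigma_2$. If we reset qubit 2 to the Bloch vector $r$ at short intervals $\tau$, then qubit 1 evolves under $(h+Jr)\cdot\sigma_1$, with error $\mathcal O(\tau)$ per unit time. Noise in the reset changes $r$, but the limiting evolution remains unitary. Switching between resets therefore gives coherent, though unknown, control of qubit 1.

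The same holds for any patch whose neighbors are all being reset. The random Pauli pulses that separate patches in [1] correspond to the special case $r=0$.

### 3.2 Learning a patch up to a change of basis

A patch now evolves under a few unknown Hamiltonians $K_s$, which we can apply in any order and only forward in time. Long sequences do not amplify a common conjugation $K_s\mapsto WK_sW^\dagger$. We show that they amplify every other error: if two tuples give nearly the same unitary on all sequences of length $r$, they are conjugate up to $\mathcal O(1/r)$. The proof uses the Steiner point of a convex set of reachable operators and needs no nondegeneracy assumption. Doubling $r$ in stages then gives Heisenberg scaling.

### 3.3 Fixing the bases using interactions

The patch $\{j\}$ reveals all terms acting on $j$, up to an unknown rotation of $j$. Each interaction term is thus seen once from each of its qubits, and these views must agree. Choose each $z$-axis along the unknown rotation. Agreement leaves only one ambiguity, namely the phases of the terms $\sigma^+\otimes\cdots\otimes\sigma^+$ and their adjoints.

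Two-qubit patches detect these phases through $\operatorname{tr}K^3$, which compares raising two qubits together with raising them one at a time. A phase escapes this test only if the affected interactions are nested in a tree-like pattern. From such a pattern we construct a local symmetry $Z_{j_0}-\sum_tZ_{l_t}$, which is excluded when $\kappa_i>0$.

Without calibration, we use the partial neighbors of a patch to align its basis with those of its qubits. An inclusion–exclusion formula then cancels the unknown reset states exactly.

### 3.4 Establishing the lower bounds

A rotation by $\theta$ next to a depolarizing channel reveals no more than a coin of bias $\mathcal O(\theta)$. This gives Theorem 3(a).

For Ising interactions, rotating a transverse field is the same as rotating the qubit. A long interval between two operations on that qubit is then worth only two such coins. In a short interval the signal has no time to leave the qubit, and the next operation exposes it to noise. Balancing the two cases gives the exponent $3/2$.

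## 4 Outlook

With noisy control, an interacting system can be easier to learn than a single qubit. Several questions remain. Our criterion is exact near translation-invariant Hamiltonians, but in general the lower bound covers only symmetries supported on one qubit. Which symmetries on several qubits are true obstructions? We also do not know whether the exponent $3/2$ or the power $\kappa_i^{-3}$ is optimal.

On the practical side, one would like the optimal cost at a fixed reset interval and with weak crosstalk. Our classical post-processing uses exhaustive searches in constant dimension, and a faster method would be needed in an experiment.

## A Preliminaries

### A.1 Notations

We write $\|\cdot\|$ for the operator norm and $\mathrm i$ for the imaginary unit. Hidden constants may depend on $k$, $\mathfrak d$ and the noise parameter ($p$, or $b$ below). In Corollary 4 they may also depend on the family. They never depend on $N$, $\epsilon$ or $\delta$.

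For a set $D$ of qubits, $H_D$ is the sum of the terms whose support is exactly $D$, and $H^D$ is the sum of the terms whose support meets $D$. The boundary $\partial D$ consists of the neighbors of $D$ outside $D$. The set of patches is $\mathcal P$.

Given a choice of axes on each qubit, let $\sigma^+=|0\rangle\langle1|$, $\sigma^-=|1\rangle\langle0|$ and $\sigma^0=Z$. We expand
$$H_D=\sum_{q\in\{+1,0,-1\}^D}c_{D,q}\,\sigma_D^q,\qquad \sigma_D^q=\bigotimes_{j\in D}\sigma_j^{q_j}. \tag{3}$$
These operators are orthogonal. Hence each coefficient of an operator on $\mathcal O(1)$ qubits is at most a constant times its norm.

### A.2 Noisy controls

**Definition 5 (Noisy controls).** Each qubit $j$ has four fixed single-qubit channels $\Phi_{j,1},\dots,\Phi_{j,4}$, called resets, and a single-qubit measurement. For a constant $b>0$:

1. Each $\Phi_{j,s}$ multiplies trace distances by at most $1-b$, and so has a unique fixed state $\rho_{j,s}$.
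2. The Bloch vectors of $\rho_{j,1},\dots,\rho_{j,4}$ span a tetrahedron of volume at least $b$.
3. Each Pauli expectation value is the mean of a function of the measurement outcome that is bounded by $1/b$.

The learner knows the fixed states and these functions to within a sufficiently small constant $\eta_0=\eta_0(k,\mathfrak d,b)$. The controls are *calibrated* if the fixed states are known to within $\eta_0\epsilon$.

By condition 2, every Pauli operator on qubit $j$, including $I$, is a linear combination of the $\rho_{j,s}$ with coefficients $\mathcal O(1)$.

In the depolarizing model with $p<1$, resets to $|0\rangle,|1\rangle,|+\rangle,|{+\mathrm i}\rangle$ and a measurement in a random Pauli basis satisfy the definition. Resetting to $|0\rangle$ and immediately measuring $Z$ gives mean $(1-p)^2$. So an unknown $p$, bounded away from 1, can be calibrated with $\mathcal O(\epsilon^{-2}\log\delta^{-1})$ additional shots and no evolution time.

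## B Reshaping Hamiltonians using noisy resets

Fix a patch $C$. A *configuration* $s$ chooses a reset for each qubit of $\partial C$. Let $\Phi_s$ and $\rho_s$ be the corresponding product channel and product state, and define
$$K^C_s=\operatorname{tr}_{\partial C}\big[H^C(I\otimes\rho_s)\big].$$
This operator is Hermitian and traceless, with norm at most $\Lambda=k\mathfrak d$.

For a constant $t_0\le1$, a *block* with configuration $s$ consists of $n$ rounds. Each round applies $\Phi_s$ to $\partial C$ and then evolves for time $\tau=t_0/n$. As in the analysis of randomized reshaping in [1], locality makes the error independent of $N$.

**Lemma 6 (Reshaping).** *For any initial state of the system, and any channels applied outside $C\cup\partial C$, a block maps the reduced state $\rho$ of $C$ to a state within $\mathcal O(\tau)$ of $e^{-\mathrm iK_s^Ct_0}\rho\,e^{\mathrm iK_s^Ct_0}$ in trace norm.*

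*Proof.* Let $\omega_m$ be the state of $C\cup\partial C$ just after the $m$-th reset, and let $\varrho_m$ be its marginal on $C$. Let $\Pi$ be the channel that replaces the state of $\partial C$ by $\rho_s$. Set
$$e_m=\|(1-\Pi)\omega_m\|_1=\|\omega_m-\varrho_m\otimes\rho_s\|_1 .$$

By condition 1 and equivalence of norms, $\|\Phi_s^{m_0}-\Pi\|_\diamond\le1/2$ for some $m_0=\mathcal O(1)$. Only $\mathcal O(1)$ terms meet $C\cup\partial C$, so one evolution step changes its state by $\mathcal O(\tau)$. Hence $\omega_{m+m_0}=\Phi_s^{m_0}\omega_m+\mathcal O(\tau)$. Since $(1-\Pi)\Phi_s^{m_0}=(\Phi_s^{m_0}-\Pi)(1-\Pi)$, we get $e_{m+m_0}\le e_m/2+\mathcal O(\tau)$. Therefore $\sum_{m\le n}e_m=\mathcal O(1)$.

For an observable $O$ on $C$ with $\|O\|\le1$, locality gives $\|[H,[H,O]]\|=\mathcal O(1)$. Taylor's theorem then gives
$$e^{\mathrm iH\tau}Oe^{-\mathrm iH\tau}=O+\mathrm i\tau[H^C,O]+\mathcal O(\tau^2).$$
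Take the expectation value, and replace $\omega_m$ by $\varrho_m\otimes\rho_s$ in the second term. This yields
$$\varrho_{m+1}=e^{-\mathrm iK^C_s\tau}\varrho_m\,e^{\mathrm iK^C_s\tau}+\mathcal O(\tau^2+\tau e_m).$$
The errors of the $n$ rounds sum to $\mathcal O(\tau)$. ∎

## C Learning the patches after reshaping

### C.1 From close dynamics to close generators

The next proof adapts the telescoping argument for Steiner points of nested sets in [15].

**Lemma 7 (An almost fixed vector).** *Let $g_s$ be finitely many orthogonal maps of $\mathbb R^n$, and let $v\in\mathbb R^n$. Suppose every product of at most $r$ of the maps moves $v$ by at most $\eta$. Then the convex hull of these images of $v$ contains a point $x$ with $|g_sx-x|\le2n\eta/r$ for all $s$.*

*Proof.* For a compact convex set $P$, let $h_P(u)=\max_{y\in P}u\cdot y$. With $u$ uniform on the unit sphere, define
$$w(P)=\mathbb E\,h_P(u),\qquad \mathrm{st}(P)=n\,\mathbb E[h_P(u)\,u].$$
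The Steiner point $\mathrm{st}(P)$ lies in $P$ [16]. For orthogonal $g$ we have $w(gP)=w(P)$ and $\mathrm{st}(gP)=g\,\mathrm{st}(P)$. If $P\subseteq P'$, then $h_{P'}\ge h_P$, and so
$$|\mathrm{st}(P')-\mathrm{st}(P)|\le n\big(w(P')-w(P)\big). \tag{4}$$

Let $P_m$ be the convex hull of the images of $v$ under products of at most $m$ maps. Then $w(P_0)=0$ and $w(P_r)\le\eta$. So some $m<r$ has $w(P_{m+1})-w(P_m)\le\eta/r$. Both $P_m$ and $g_sP_m$ lie in $P_{m+1}$. Applying (4) to each proves the claim for $x=\mathrm{st}(P_m)$. ∎

Let $G=(G_s)$ be a tuple of traceless Hermitian $d\times d$ matrices, with $d\ge2$. For a word $w=s_1\cdots s_m$, put $U_w(G)=e^{-\mathrm iG_{s_m}}\cdots e^{-\mathrm iG_{s_1}}\in SU(d)$. Since global phases are unobservable, we use the pseudometrics
$$\Delta(U,U')=\min_{z^d=1}\|U-zU'\|,\qquad \mathrm{dist}_r(G,G')=\max_{|w|\le r}\Delta\big(U_w(G),U_w(G')\big).$$

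**Lemma 8 (Stability).** *There is a constant $\gamma$, depending only on $d$, with the following property. Suppose $\|G_s\|,\|G'_s\|\le1/d$ for all $s$, and $\mathrm{dist}_r(G,G')\le\eta\le1/(10d)$. Then some unitary $W$ satisfies $\|W-I\|\le2\eta$ and $\|G'_s-WG_sW^\dagger\|\le\gamma\eta/r$ for all $s$.*

*Proof.* Write $U_w=U_w(G)$ and $U'_w=U_w(G')$. We first show by induction that $\|U_w-U'_w\|\le\eta$ for $|w|\le r$. Appending a letter raises this norm to at most $\eta+2/d$. A $d$-th root of unity $z\ne1$ has $|z-1|\ge4/d$, so $\|U_w-zU'_w\|\ge2/d-\eta>\eta$. The minimum in $\Delta$ is therefore attained at $z=1$, which completes the induction.

Apply Lemma 7 to the maps $Q\mapsto e^{-\mathrm iG'_s}Qe^{\mathrm iG_s}$ and the vector $I$, using the Frobenius norm. We obtain a convex combination $Q$ of the matrices $U'_wU_w^\dagger$ such that
$$\|Q-I\|\le\eta,\qquad\|e^{-\mathrm iG'_s}Qe^{\mathrm iG_s}-Q\|_F=\mathcal O(\eta/r).$$
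The map $Q\mapsto G'_sQ-QG_s$ is self-adjoint with norm at most 1, and $|e^{-\mathrm ix}-1|\ge|x|/2$ for $|x|\le1$. Hence $\|G'_sQ-QG_s\|=\mathcal O(\eta/r)$. It follows that
$$[Q^\dagger Q,G_s]=(G'_sQ-QG_s)^\dagger Q-Q^\dagger(G'_sQ-QG_s)=\mathcal O(\eta/r).$$
Since $\|Q^\dagger Q-I\|\le1/2$, the power series of the square root gives $[\,|Q|,G_s]=\mathcal O(\eta/r)$.

Let $Q=W|Q|$ be the polar decomposition. Then $\|W-I\|\le2\eta$, and
$$(G'_sW-WG_s)|Q|=(G'_sQ-QG_s)+W[\,|Q|,G_s]=\mathcal O(\eta/r).$$
The claim follows because $|Q|\ge(1-\eta)I$. ∎

### C.2 Estimating all patches

We double the sequence length in stages, as in robust phase estimation [17] and long-sequence gate set tomography [18].

**Theorem 9 (Learning patches).** *Given noisy controls, calibrated or not, and any low-intersection Hamiltonian, one can compute estimates $\hat K^C_s$ with the following property. For each patch $C$, with probability at least $1-\delta$, there is a unitary $W_C$ on $C$ such that*
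$$\|W_C-I\|\le1/10,\qquad\|\hat K^C_s-W_CK^C_sW_C^\dagger\|\le\epsilon\quad\text{for all }s.$$
*The total evolution time is $\mathcal O(\epsilon^{-1}\log\delta^{-1})$, and the other costs are those listed after Theorem 1.*

*Proof.* Choose a constant $\eta$ such that $\eta\le1/(10d)$ and $2\gamma\eta\le1/d$ for every patch dimension $d=2^{|C|}$. Let $t_0=\eta/\Lambda$. Fix $C$ and put $G_s=t_0K^C_s$. Let $R=2^m=\Theta(1/\epsilon)$, and let $\tau$ be a sufficiently small multiple of $1/R$.

*Tomography.* For a word $w$ of length at most $R$, we can estimate $U_w(G)$ to error $\eta/10$ in $\Delta$. Prepare $C$ near a product of fixed states by $\mathcal O(1)$ resets, run the blocks of $w$, and measure. By conditions 2 and 3, linear inversion estimates the channel of $U_w(G)$.

Conditioned on all earlier experiments, the bias comes from $\eta_0$, from the preparation, and from the error $\mathcal O(R\tau)$ of Lemma 6. Each can be made an arbitrarily small constant. By Azuma's inequality, $\mathcal O(\log(1/\delta'))$ experiments give any fixed statistical accuracy with probability $1-\delta'$. A unitary channel determines its unitary continuously in $\Delta$, so a nearest unitary channel gives the estimate.

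*One stage.* We maintain a tuple $\hat G$ with $\mathrm{dist}_r(\hat G,G)\le\eta$, starting from $\hat G=0$ and $r=1$. By Lemma 8,
$$G_s=W(\hat G_s+\Xi_s)W^\dagger$$
for a unitary $W$ and traceless Hermitian matrices with $\|\Xi_s\|\le\gamma\eta/r$. Form a list of candidates by letting $W$ range over an $\eta/40$-net and $\Xi$ over an $\eta/(40r)$-net. The list has size $\mathcal O(1)$, and it contains some $G^*$ with
$$\mathrm{dist}_{2r}(G^*,G)\le2\cdot\frac{\eta}{40}+2r\cdot\frac{\eta}{40r}=\frac\eta{10}.$$

For each pair of candidates, find a word of length at most $2r$ that attains their distance $\mathrm{dist}_{2r}$ to within $\eta/10$. Run tomography on all these words. Let the new $\hat G$ be a candidate whose largest deviation from the results is smallest.

The deviation of $G^*$ is at most $\eta/5$, so the same holds for $\hat G$. The word chosen for this pair gives $\mathrm{dist}_{2r}(\hat G,G^*)\le2\eta/5+\eta/10$. Thus $\mathrm{dist}_{2r}(\hat G,G)\le\eta$, and we double $r$. All candidates have norm at most $\sum_{j\ge0}\gamma\eta2^{-j}\le1/d$, so Lemma 8 remains applicable.

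*Accuracy and cost.* At $r=R$, Lemma 8 shows that $\hat K^C_s=\hat G_s/t_0$ has the required form, with error $\gamma\Lambda/R\le\epsilon$. Allow failure probability $\delta2^{j-m}$ in the stage with $r=2^j$. The total evolution time is
$$\sum_{j<m}\mathcal O\big(2^j(\log\delta^{-1}+m-j)\big)=\mathcal O(\epsilon^{-1}\log\delta^{-1}).$$
Dropping the factor $2^j$ counts the experiments. Dividing the time by $\tau$ counts the resets per qubit.

The words can be found in time $\mathrm{poly}(r)$. Extend words one letter at a time, keeping one word for each cell of diameter $\eta/(100r)$ in $SU(d)\times SU(d)$. By unitary invariance, the rounding errors add up to less than $\eta/10$.

*Parallelization.* As in [1], color the patches with $\mathcal O(1)$ colors so that the sets $C\cup\partial C$ of one color are disjoint. Patches of one color share their experiments, and a patch with a shorter word is prepared later. Lemma 6 holds regardless of what is done to the other patches. ∎

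## D Recovering the coefficients

### D.1 Fixing the local bases

**Lemma 10 (Rigidity).** *Let $H$ and $H'$ have terms in $S$ and coefficients in $[-1,1]$. Suppose that for each patch $C\subseteq\mathcal B_3(i)$ with $|C|\le2$, there is a unitary $W_C$ on $C$ with*
$$\|H'^C-W_CH^CW_C^\dagger\|\le\epsilon. \tag{5}$$
*Suppose also that each $W_{\{j\}}$ is a rotation by an angle $\theta_j\in[0,\pi/2]$. If $\kappa_i>0$, then $\theta_i=\mathcal O(\epsilon/\kappa_i^3)$, and hence $\|H'^{\{i\}}-H^{\{i\}}\|=\mathcal O(\epsilon/\kappa_i^3)$.*

*Proof.* Write $\theta=\theta_i$ and $\kappa=\kappa_i$. Choose a small constant $\gamma_1$ and then a large constant $\gamma_2$. Hidden constants in this proof depend on neither. Set $\beta=\gamma_1\kappa$, and suppose for a contradiction that $\theta>\gamma_2\epsilon/\kappa^3$.

**Step 1: single-qubit patches.** Choose axes on each qubit so that $W_{\{j\}}\sigma_j^+W_{\{j\}}^\dagger=e^{\mathrm i\theta_j}\sigma_j^+$. Expand $H$ and $H'$ as in (3). For $j\in D\cap\mathcal B_3(i)$, equation (5) gives
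$$c'_{D,q}=e^{\mathrm iq_j\theta_j}c_{D,q}+\mathcal O(\epsilon). \tag{6}$$
Let $D$ be the support of a term that meets $\mathcal B_2(i)$. Then (6) holds for every qubit of $D$, so
$$|e^{\mathrm iq_j\theta_j}-e^{\mathrm iq_l\theta_l}|\,|c_{D,q}|=\mathcal O(\epsilon)\qquad(j,l\in D).$$

Call $q$ *uniform* if its entries are all $+1$ or all $-1$. Write $c_D$ for the coefficient with all entries $+1$. The other uniform coefficient is $\bar c_D$. The last bound gives
$$|\theta_j-\theta_l|\,|c_D|=\mathcal O(\epsilon)\qquad(j,l\in D). \tag{7}$$
If $q$ is not uniform and $q_j\ne0$, then some $l\in D$ has $q_l\in\{0,-q_j\}$. The two phases then differ by an angle in $[\theta_j,\pi]$. For such $q$ we conclude that
$$\theta_j|c_{D,q}|=\mathcal O(\epsilon),\qquad c'_{D,q}=c_{D,q}+\mathcal O(\epsilon). \tag{8}$$

Call $D$ *strong* if $|D|\ge2$ and $|c_D|\ge\beta$. Let $\mathcal F(j)$ be the family of strong sets containing $j$. Let $\mathcal A\subseteq\mathcal B_2(i)$ consist of the qubits reachable from $i$ through at most two strong sets. By (7), every $j\in\mathcal A$ has $|\theta_j-\theta|=\mathcal O(\epsilon/\beta)$, and so $\theta/2\le\theta_j\le2\theta$.

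**Step 2: two-qubit patches.** We claim that for $j,l\in\mathcal A$, the families $\mathcal F(j)$ and $\mathcal F(l)$ are nested or disjoint. Otherwise, with $C=\{j,l\}$, there are strong sets $D_0,D_1,D_2$ such that
$$D_0\cap C=C,\qquad D_1\cap C=\{j\},\qquad D_2\cap C=\{l\}.$$
In particular, $C$ is a patch.

Expand $H^C$ in the basis $\{I,\sigma^+,\sigma^0,\sigma^-\}$ on each qubit of $\partial C$. For $B\subseteq\partial C$, let $K_B$ be the operator on $C$ that multiplies $\prod_{x\in B}\sigma_x^+$. For $u_\emptyset\in\{0,1\}$ and complex numbers $u_B$ of modulus at most 1, put
$$K(u)=u_\emptyset K_\emptyset+\sum_{B\ne\emptyset}\big(u_BK_B+\bar u_BK_B^\dagger\big).$$
Define $K'(u)$ from $H'$ in the same way. By (5), $K'(u)=W_CK(u)W_C^\dagger+\mathcal O(\epsilon)$. Therefore
$$\operatorname{tr}K'(u)^3=\operatorname{tr}K(u)^3+\mathcal O(\epsilon). \tag{9}$$

Split $K(u)=K_{\rm diag}+K_{\rm rest}+F+F^\dagger$. The diagonal matrix $K_{\rm diag}$ collects the terms with $q=0$ on $D\cap C$. The uniform terms give
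$$F=f_j\sigma_j^++f_l\sigma_l^++f\sigma_j^+\sigma_l^+,$$
where
$$f_j=\sum_Bu_Bc_{B\cup\{j\}},\qquad f_l=\sum_Bu_Bc_{B\cup\{l\}},\qquad f=\sum_Bu_Bc_{B\cup C}.$$
The remaining terms have $\|K_{\rm rest}\|=\mathcal O(\epsilon/\theta)$ by (8).

By (6) and (8), up to an error $\mathcal O(\epsilon)$, the operator $K'(u)$ arises from $K(u)$ by the substitution
$$(f_j,f_l,f)\mapsto(e^{\mathrm i\theta_j}f_j,\ e^{\mathrm i\theta_l}f_l,\ e^{\mathrm i\theta_j}f).$$
This changes $F$ by $\mathcal O(\theta)$. Deleting $K_{\rm rest}$ from both operators therefore changes the difference of the traces in (9) by $\mathcal O(\theta\cdot\epsilon/\theta)=\mathcal O(\epsilon)$. Direct multiplication gives
$$\operatorname{tr}(K_{\rm diag}+F+F^\dagger)^3=\operatorname{tr}K_{\rm diag}^3+3\operatorname{tr}\big[K_{\rm diag}(F+F^\dagger)^2\big]+12\operatorname{Re}(f_jf_l\bar f).$$
The first two terms do not depend on the phases of $f_j,f_l,f$. Hence, for all $u$,
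$$\operatorname{Re}\big[(e^{\mathrm i\theta_l}-1)f_jf_l\bar f\,\big]=\mathcal O(\epsilon). \tag{10}$$

Let $g_j,g_l,g$ be the parts of $f_j,f_l,f$ with $B\ne\emptyset$. Because $D_1$ and $D_2$ are strong, each of the linear forms $g_j$ and $g_l$ has a coefficient of modulus at least $\beta$. The same is true of $g$ unless $D_0=C$.

Choose the $u_B$ with $B\neq\emptyset$ independently and uniformly in the unit disc. Each such form then has modulus below $\beta/2$ with probability at most $1/4$. We can thus fix the $u_B$ so that $|g_j|,|g_l|\ge\beta/2$, and also $|g|\ge\beta/2$ if $D_0\ne C$.

Now multiply all $u_B$ with $B\ne\emptyset$ by a phase $\zeta$. Every Fourier coefficient in $\zeta$ of the left side of (10) is $\mathcal O(\epsilon)$.

- If $D_0=C$, take $u_\emptyset=1$. The coefficient of $\zeta^2$ is $\frac12(e^{\mathrm i\theta_l}-1)g_jg_l\bar c_C$.
- If $D_0\ne C$, take $u_\emptyset=0$. The coefficient of $\zeta$ is $\frac12(e^{\mathrm i\theta_l}-1)g_jg_l\bar g$.

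In both cases $\theta\beta^3=\mathcal O(\epsilon)$. This is impossible when $\gamma_2\gamma_1^3$ is large, which proves the claim.

**Step 3: constructing a symmetry.** We find a signed sum $A$ of operators $Z_j$, with distinct $j\in\mathcal A$, that commutes with the uniform terms of every strong set. If $\mathcal F(i)$ is empty, take $A=Z_i$.

Otherwise, among the qubits $j_0$ with $\mathcal F(j_0)\supseteq\mathcal F(i)$, choose one that maximizes $|\mathcal F(j_0)|$. Consider the qubits $l\ne j_0$ that lie in a member of $\mathcal F(j_0)$. These qubits and $j_0$ belong to $\mathcal A$. By Step 2 and maximality, $\mathcal F(l)\subseteq\mathcal F(j_0)$ for each of them.

These families cover $\mathcal F(j_0)$, because strong sets have at least two elements. Any two of them are nested or disjoint. So the distinct maximal ones, say $\mathcal F(l_1),\dots,\mathcal F(l_m)$, partition $\mathcal F(j_0)$. Put
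$$A=Z_{j_0}-Z_{l_1}-\dots-Z_{l_m}.$$
A strong set that meets the support of $A$ contains $j_0$ and exactly one $l_t$. Its uniform terms therefore commute with $A$.

In either case, only $\mathcal O(1)$ terms of $H_{\rm int}$ fail to commute with $A$. The uniform ones have coefficients below $\beta$ in modulus. The others have $q_j\neq0$ for some $j\in\mathcal A$, so their coefficients are $\mathcal O(\epsilon/\theta)$ by (8). Since $A$ is admissible in (1),
$$\kappa\le\|[H_{\rm int},A]\|=\mathcal O(\beta+\epsilon/\theta)=\mathcal O(\gamma_1+1/\gamma_2)\,\kappa<\kappa .$$
This is the desired contradiction. ∎

### D.2 Proof of Theorem 1

Run Theorem 9 with accuracy $\epsilon'=\eta_0\epsilon$ and with failure probability a small multiple of $\delta$. Fix a term $E_a$, and let $\mathcal R$ be the union of the balls $\mathcal B_3(i)$ over its support. With probability at least $1-\delta$, the estimates succeed for all $\mathcal O(1)$ patches $C\subseteq\mathcal R$ with $|C|\le2$.

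Search a grid of mesh $\epsilon'$ over coefficients in $[-1,1]$ for the terms meeting $\mathcal R$, and over unitaries $W'_C$ within $1/10$ of $I$. The coefficients define a Hamiltonian $H'$. Minimize
$$\max_{C,s}\big\|\hat K^C_s-W'_CK^C_s(H')W_C'^\dagger\big\|,$$
where $K^C_s(H')$ is evaluated with the calibrated states. Output $\hat\lambda_a=\lambda'_a$. The search takes time $\mathrm{poly}(1/\epsilon)$.

The true values show that the minimum is $\mathcal O(\epsilon')$. So the tuples of $H'$ and $H$ agree to $\mathcal O(\epsilon')$ after conjugation by $W_C'^\dagger W_C$. This unitary is within $1/5$ of $I$, so for a single qubit its rotation angle is below $\pi/2$.

Every Pauli operator on $\partial C$ is a combination of the states $\rho_s$ with bounded coefficients. Hence (5) holds with error $\mathcal O(\epsilon')$. Lemma 10 gives $|\lambda'_a-\lambda_a|=\mathcal O(\epsilon'/\kappa_i^3)$, which is at most $\epsilon/\kappa_i^3$ for small $\eta_0$.

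For the last statement, write $E_a=(e\cdot\sigma_i)\otimes P$. By assumption, $E_a$ is the only term acting on $i$ whose remaining factor is $P$. Comparing the coefficients of $P$ in (5) gives $|\lambda'_ae-\lambda_ae'|=\mathcal O(\epsilon')$, where $e'$ is a unit vector with $e\cdot e'\ge0$. The left side is at least $|\lambda'_a-\lambda_a|/\sqrt2$. ∎

### D.3 Hamiltonians without local symmetries

**Lemma 11.**

*(a) Suppose $H$ is two-body, and every qubit has another qubit at distance three. Suppose that for all neighbors $j,l$ we have $H_{\{j,l\}}=\sigma_j\cdot J_{jl}\sigma_l$, where the second largest singular value of $J_{jl}$ is $\Omega(1)$. Then $\kappa_i=\Omega(1)$ for all $i$.*

*(b) Suppose each qubit lies in a set $D$ with $|D|\ge2$ and $X^{\otimes D},Z^{\otimes D}\in S$. Then all $\kappa_i$ are positive for almost all coefficients.*

*(c) For translation-invariant finite-range interactions on a sufficiently large periodic cubic lattice, $\kappa_i>0$ unless the interactions are Ising.*

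*Proof.* Commutation with $A=\sum_jv_j\cdot\sigma_j$ preserves the support of each term. So $A$ commutes with $H_{\rm int}$ exactly when it commutes with every $H_D$ with $|D|\ge2$. Suppose that it does.

(a) If $v_l=0$ and $j$ neighbors $l$, then $v_j\cdot\sigma_j$ commutes with two independent traceless Hermitian operators on qubit $j$. This forces $v_j=0$. Starting outside $\mathcal B_2(i)$ and moving along edges gives $A=0$. The bound is uniform by compactness, since there are finitely many local geometries.

(b) The linear map $(v_j)_{j\in D}\mapsto[A,H_D]$ depends linearly on the coefficients. It suffices to find one $H_D$ for which it is injective. Take $H_D=X^{\otimes D}+\frac12Z^{\otimes D}$.

If $|D|\ge3$, the resulting Pauli strings are all distinct. Each $v_j$ is then parallel to both the $x$-axis and the $z$-axis, so it vanishes. If $|D|=2$, the coupling matrix is $\mathrm{diag}(w_1,w_2,w_3)=\mathrm{diag}(1,0,\frac12)$. The equations split into three $2\times2$ systems with determinants $\pm(w_m^2-w_n^2)\ne0$.

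(c) Since $A$ has bounded support, we may work on the infinite lattice, ordered lexicographically. Suppose $A\ne0$ and $H_{\rm int}\neq0$. Let $j$ be the last site with $v_j\ne0$, and take the global $z$-axis along $v_j$.

Translate any nonzero interaction $H_D$ so that its first site is $j$. It then commutes with $Z_j$, so its factor on the first site is $Z$. Now translate it so that its first site is an arbitrary $l$, and write it as $Z_l\otimes\tilde H$. In
$$[A,Z_l\otimes\tilde H]=[v_l\cdot\sigma_l,Z_l]\otimes\tilde H+Z_l\otimes[A-v_l\cdot\sigma_l,\tilde H],$$
the two terms are orthogonal. Hence $v_l$ lies along the $z$-axis, and $A=\sum_l\alpha_lZ_l$.

A nonzero interaction coefficient $c_{D,q}$ now requires $\sum_{l\in D}q_l\alpha_l=0$, and the same for every translate. If $q\ne0$, translate its first nonzero entry to $j$. The sum becomes $\pm\alpha_j\ne0$, a contradiction. So only $q=0$ occurs, and the interactions are Ising. ∎

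## E Learning without calibration

### E.1 Proof of Theorem 2

Run Theorem 9. Let $V_j=W_{\{j\}}$ if the estimate for $\{j\}$ succeeded, and let $V_j=I$ otherwise. Put $V_C=\bigotimes_{j\in C}V_j$ and $V=\bigotimes_jV_j$. Each coefficient computed below depends on $\mathcal O(1)$ patches, and we assume that their estimates succeeded. Rescaling $\epsilon$ and $\delta$ by constants then gives the theorem.

**Aligning the bases.** By induction on $|D|$, we compute operators
$$\tilde K^D_s=V_DK^D_sV_D^\dagger+\mathcal O(\epsilon/\mu^{|D|-1}). \tag{11}$$
For $|D|=1$, take $\tilde K_s^D=\hat K_s^D$.

For $|D|\ge2$, let $x$ be a partial neighbor of $D$, and let $C\subsetneq D$ be the set of its neighbors in $D$. Let $s,s'$ be configurations of $\partial D\cup\partial C$ that differ only at $x$. In a difference between them, the terms that do not act on $x$ cancel. The other terms meet $D$ only in $C$. Therefore
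$$\Gamma:=K^D_s-K^D_{s'}=K^C_s-K^C_{s'}.$$

A traceless operator on $x$ is a bounded combination of differences of its fixed states. So for each Pauli operator on $\partial D$ that is nontrivial on $x$, its coefficient in $H^D$ is a bounded combination of the operators $\Gamma$. Condition (2) thus gives
$$\max_\Gamma\|[\Gamma,A]\|=\Omega(\mu\|A\|)\quad\text{for all traceless }A\text{ on }D, \tag{12}$$
where the maximum runs over all choices of $x,s,s'$.

By a grid search, find a unitary $U$ on $D$ that minimizes
$$\max_{x,s,s'}\big\|U(\hat K^D_s-\hat K^D_{s'})U^\dagger-(\tilde K^C_s-\tilde K^C_{s'})\big\|.$$
The choice $U=V_DW_D^\dagger$ shows that the minimum is $\mathcal O(e)$, where $e=\epsilon/\mu^{|D|-2}$. Hence $Q=V_D^\dagger UW_D$ commutes with every $\Gamma$ up to $\mathcal O(e)$. By (12), the traceless part of $Q$ has norm $\mathcal O(e/\mu)$, so $QK^D_sQ^\dagger=K^D_s+\mathcal O(e/\mu)$. Thus $\tilde K^D_s=U\hat K^D_sU^\dagger$ satisfies (11).

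**Removing the reset states.** Let $K^C$ be the operator for the configuration that uses the first reset on every qubit. Hoeffding's decomposition [19] gives
$$H=\sum_{D\in\mathcal P}\ \sum_{\emptyset\ne C\subseteq D}(-1)^{|D\setminus C|}K^C. \tag{13}$$
To verify this, consider one term $\prod_{j\in B}P_j$, and let $r_j=\operatorname{tr}(\rho_{j,1}P_j)$. Up to multiples of $I$, it contributes $\prod_{j\in B\cap C}P_j\prod_{j\in B\setminus C}r_j$ to $K^C$. Its contribution to the inner sum vanishes unless $D\subseteq B$, and in that case it equals
$$\prod_{j\in D}(P_j-r_j)\prod_{j\in B\setminus D}r_j .$$
Summing over $D\subseteq B$ returns the term. Both sides of (13) are traceless, so the multiples of $I$ cancel.

The weights in (13) do not involve the reset states. Substituting (11) gives each Pauli coefficient of $VHV^\dagger$ as a sum of $\mathcal O(1)$ estimates, with total error $\mathcal O(\epsilon/\mu^{k-1})$. ∎

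### E.2 Controllable Hamiltonians

**Lemma 12.**

*(a) Let $H$ be two-body with couplings as in Lemma 11(a). Suppose that for all neighbors $j,l$, qubit $j$ has a neighbor other than $l$ that does not neighbor $l$. Then $H$ is $\Omega(1)$-controllable.*

*(b) On a sufficiently large periodic cubic lattice, let $S$ consist of all non-identity Pauli operators supported in translates of a fixed box. Then almost every $H$ is $\mu$-controllable for some $\mu>0$.*

*Proof.* (a) Suppose an operator on $\{j,l\}$ commutes with $H^{\{x\}}$ for all partial neighbors $x$. It then commutes with two independent traceless Hermitian operators on each of its qubits, so it is a scalar. Compactness makes the bound uniform.

(b) For a fixed patch $D$, the condition says that a matrix depending linearly on the coefficients is injective. So one example for each $D$ suffices.

The closed neighborhoods of distinct qubits are distinct translates of one finite set. Hence each $j\in D$ has a neighbor $x(j)$ that is a partial neighbor of $D$. Take $H=\sum_{j\in D}w_j\,\sigma_j\cdot\sigma_{x(j)}$ with distinct $w_j\in(0,1]$.

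An operator on $D$ that commutes with $H^{\{x\}}$ commutes with the three components of $\sum_{j:x(j)=x}w_j\sigma_j$. Their repeated commutators give $\sum_{j:x(j)=x}w_j^m\sigma_j$ for all $m\ge1$. By the Vandermonde determinant, these span the components of each $\sigma_j$ in the sum. An operator commuting with all the $H^{\{x\}}$ is therefore a scalar. ∎

## F Lower bounds for learning with noisy controls

### F.1 Model of quantum experiments

An experiment alternates evolution under $H$ with operations. Each operation is an arbitrary finite-outcome instrument on a chosen set of qubits and on a noiseless memory, which persists between experiments. The channel $\mathcal N_p$ acts on each chosen qubit before and after the operation. The first and last operations of an experiment address all qubits.

The evolution times and the addressed sets are fixed when the experiment begins, and may depend on all earlier outcomes. An algorithm runs a bounded number of experiments. Its costs are the maxima over all sequences of outcomes.

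A *gap* is the interval between two consecutive operations on qubit $i$ within an experiment. Each gap begins and ends with $\mathcal N_p$ on that qubit. The next lemma is an instance of the classical simulation method [20].

**Lemma 13 (Simulation by a coin).** *Fix $p>0$. Let $\mathcal U$ be the channel of a single-qubit unitary with $\|U-I\|\le x$, where $x$ is sufficiently small. There are channels $\mathcal M_\pm$ and a number $y=\mathcal O(x)$ in $[0,1]$ such that*
$$\mathcal N_p=\tfrac12\mathcal M_++\tfrac12\mathcal M_-,\qquad \mathcal N_p\,\mathcal U=\mathcal U\mathcal N_p=\tfrac{1+y}2\mathcal M_++\tfrac{1-y}2\mathcal M_- .$$

*Proof.* Put $\mathcal M_\pm=\mathcal N_p\pm(\mathcal N_p\,\mathcal U-\mathcal N_p)/y$. These maps preserve the trace. The unnormalized Choi matrix of $\mathcal N_p$ is at least $(p/2)I$, and that of $\mathcal N_p\,\mathcal U-\mathcal N_p$ has norm $\mathcal O(x)$. So $\mathcal M_\pm$ are completely positive when $y$ is a large enough multiple of $x/p$. ∎

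Suppose two processes differ only by such unitaries, each next to its own copy of $\mathcal N_p$. Reveal the coins that select $\mathcal M_\pm$. Conditioned on the coins and outcomes so far, the quantum state is the same in both processes. Each coin contributes at most $y^2$ to the relative entropy. The chain rule and data processing therefore bound the relative entropy of the outputs by
$$\mathrm{KL}\le\max\sum y^2, \tag{14}$$
where the maximum is over sequences of outcomes.

### F.2 Proof of Theorem 3

(a) The operations inside a gap commute with $W$. So a gap under $WHW^\dagger$ equals the same gap under $H$, preceded by $W^\dagger$ and followed by $W$. With $L$ operations on qubit $i$, equation (14) gives $\mathrm{KL}=\mathcal O(L\theta^2)$. By the Bretagnolle–Huber inequality, error probability $\delta$ requires $\mathrm{KL}\ge\log(1/(4\delta))$. The claim follows.

(b) Write $H=H_1+h$ and $H'=H_1+h'$, where $h$ is the field on qubit $i$ and $h'=WhW^\dagger$. Let $J=\mathcal O(1)$ be the norm of the sum of the interactions acting on $i$. Fix $t_*\in(0,1]$. We approximate each gap under $H'$ according to its length $t$.

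*Long gaps, $t\ge t_*$.* We have
$$\|H'-WHW^\dagger\|=\|H_1-WH_1W^\dagger\|\le\nu\theta/2 .$$
Replacing $H'$ by $WHW^\dagger$ costs $\mathcal O(\nu\theta t)$ in diamond norm. As in (a), the gap then differs from the gap under $H$ by two coins with $y=\mathcal O(\theta)$. There are at most $T/t_*$ long gaps.

*Short gaps, $t<t_*$.* Let $U_u=e^{-\mathrm ih'u}e^{\mathrm ihu}$ for $0\le u\le t$. This unitary acts only on qubit $i$, and $\|U_u-I\|=\mathcal O(\theta u)$. It commutes with the operations inside the gap.

By differentiation, the gap under $H$ followed by $U_t$ equals the gap under the time-dependent Hamiltonian $h'+U_uH_1U_u^\dagger$. This Hamiltonian is within $\mathcal O(J\theta u)$ of $H'$. The replacement therefore costs $\mathcal O(J\theta t^2)$ in diamond norm and leaves one coin with $y=\mathcal O(\theta t)$. Over all short gaps, $\sum t^2\le t_*T$.

By induction over the experiments, the replacements change the output distribution by at most the largest sum of their errors along a sequence of outcomes. Combining this with (14) and Pinsker's inequality bounds the total variation distance between the outputs under $H$ and $H'$:
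$$\mathrm{TV}=\mathcal O\Big(\nu\theta T+J\theta t_*T+\theta\sqrt{T/t_*}\Big).$$

Success requires $\mathrm{TV}\ge3/5$. For small $\theta$, the choice $t_*=1$ shows that $T\ge1$. Taking $t_*=T^{-1/3}$ then gives $\nu\theta T+\theta T^{2/3}=\Omega(1)$, which is the first bound. If no interaction acts on $i$, then $J=\nu=0$, and $t_*=1$ gives $T=\Omega(\theta^{-2})$. ∎

### F.3 Proof of Corollary 4

Let $\xi$ be the radius of the family in each coefficient.

Suppose the interactions of $H_0$ are not Ising. By Lemma 11(c), $\kappa_i(H_0)$ is positive. By translation invariance, it does not depend on $i$ or on the size of a sufficiently large lattice. Changing each coefficient by at most $\xi$ changes $\kappa_i$ by $\mathcal O(\xi)$. For small $\xi$, we thus have $\kappa_i=\Omega(1)$ throughout the family, and Theorem 1 applies.

Suppose instead that the interactions are Ising with axis $v$. Shift the field on one qubit $i$ by at most $\xi/2$, so that its component perpendicular to $v$ has length at least $\xi/2$. Rotating this field about $v$ by a suitable angle $\theta=\mathcal O(\epsilon/\xi)$ changes some coefficient by more than $2\epsilon$. For small $\epsilon$, both Hamiltonians lie in the family, so a learning algorithm distinguishes them. Theorem 3(b) with $\nu=0$ gives $T=\Omega(\epsilon^{-3/2})$. ∎
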